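# A Sharp Threshold for Rank-Free Anticoncentration of Gaussian Order Statistics, with Discussion of Consequences for Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $m>\sqrt{2/\pi}$ and $y>0$, and put $a=y/(m-\sqrt{2/\pi})$. Let $X\in\mathbb R^p$ range over centered Gaussian vectors with variances at least one and $\mathrm E\|X\|_\infty\le m$. For $a>1$, the densities of the order statistics of $X$ are bounded on $[y,\infty)$, uniformly in the rank and the dimension. For $a<1$, their largest possible value there is $p^{(1-a^2)/2+o(1)}$. For variances exactly one the threshold is the same, and the exponent is determined within a factor of two. A unit variance example is given in which a fixed share of the law of the sample median collapses onto a nonzero point while $\mathrm E\|X\|_\infty$ stays bounded. With no bound on $\mathrm E\|X\|_\infty$, the limit laws of unit variance sample medians are exactly the odd $1$-Lipschitz images of a standard Gaussian.

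## Introduction

For $X\in\mathbb R^p$, write $k\text{-max}(X)$ for the component of rank $k$ in decreasing order. For odd $p$, write $\operatorname{med}(X)$ for the component of rank $(p+1)/2$. Kozbur (2021) showed that a centered Gaussian vector with unit variances satisfies
$$\mathrm P(k\text{-max}(X)\in[t,t+\varepsilon])\le 2\varepsilon k(1+\mathrm E\|X\|_\infty).\tag{1}$$
This bound is free of the dimension but grows with the rank. The question here is how much of that growth is necessary at positive levels $t$ when $\mathrm E\|X\|_\infty$ is held bounded.

Let $L_{k,p}(m,y)$ be the least $L$ such that
$$\mathrm P(k\text{-max}(X)\in[t,t+\varepsilon])\le L\varepsilon\qquad\text{for all }t\ge y,\ \varepsilon>0,$$
whenever $X\in\mathbb R^p$ is centered Gaussian with $\min_j\mathrm E X_j^2\ge1$ and $\mathrm E\|X\|_\infty\le m$. Define $L^1_{k,p}(m,y)\le L_{k,p}(m,y)$ in the same way with all variances equal to one. Throughout,
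$$m_*=m-\sqrt{2/\pi}>0.$$

THEOREM 1. *Fix $m$ and $y>0$, and let $a=y/m_*$.*

*(i) If $a>1$, then $\sup_{k,p}L_{k,p}(m,y)<\infty$.*

*(ii) If $a<1$, then as $p\to\infty$,*
$$L_{k,p}(m,y)=p^{(1-a^2)/2+o(1)}$$
*uniformly over $p^{1-a^2}\le k\le\lceil p/2\rceil$. The upper bound holds uniformly over all $k$.*

*(iii) If $a<1$, then as $p\to\infty$ through odd integers, with $k=(p+1)/2$,*
$$L^1_{k,p}(m,y)\ge p^{\max\{(1-a^2)/4,\ (1-4a^2)/2\}-o(1)}.$$

So, in either class of vectors, a bound free of both $k$ and $p$ holds above the level $m-\sqrt{2/\pi}$ and fails below it. Below that level, taking $k$ near $p^{1-a^2}$ in (ii) shows that any dimension-free bound for variances at least one must grow at least like $k^{1/2-o(1)}$. The examples for (ii) have variances arbitrarily close to one.

The failure can occur on an event of fixed probability. Below, $Z$ is a standard Gaussian variable on the same probability space as $X$.

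THEOREM 2. *Let $0<y<R$, $y+R<m_*$ and $0<\beta<\frac12\{1-(y+R)^2/m_*^2\}$. For odd $p\to\infty$ there are centered unit variance Gaussian vectors $X\in\mathbb R^p$ with $\mathrm E\|X\|_\infty\le m$ such that*
$$\mathrm P\big(|\operatorname{med}(X)-y|>p^{-\beta},\ y<Z<R\big)\to0,\qquad \mathrm P\big(\operatorname{med}(X)>y+p^{-\beta},\ |Z|<R\big)\to0.$$

More generally, symmetry and Gaussian isoperimetry are the only constraints on the limit laws of medians.

THEOREM 3. *Let $g:\mathbb R\to\mathbb R$ be odd and $1$-Lipschitz, and let $R,\eta>0$. There is a centered unit variance Gaussian vector $X$ of odd dimension with*
$$\mathrm E\|X\|_\infty\le2R+1,\qquad \mathrm P\big(|\operatorname{med}(X)-g(Z)|>\eta,\ |Z|\le R\big)\le\eta.$$
*As $X$ ranges over all centered unit variance Gaussian vectors of odd dimension, the weak limits of the laws of $\operatorname{med}(X)$ are exactly the laws of such variables $g(Z)$.*

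The case $k=1$ of (1) is due to Chernozhukov, Chetverikov and Kato (2015). Ding et al. (2025) give bounds linear in $k$ for unequal variances and nonzero means.

The closest lower bounds are those of Qin et al. (2026). For $k\le p/2$, they place the largest Gaussian surface area of a $k$-out-of-$p$ threshold of halfspaces between the orders $k+\sqrt{k\log(p/k)}$ and $k\sqrt{\log(p/k)}$. That problem constrains neither the level nor $\mathrm E\|X\|_\infty$. The elementary examples also do not address Theorem 1. A vector $(U,-U)$ with $U\in\mathbb R^k$ has $k\text{-max}=\min_j|U_j|$, which can have density of order $k$, but at level zero. Independent components have unbounded $\mathrm E\|X\|_\infty$.

For maxima, Vijaykumar (2026) proves level-dependent density bounds and finds a boundedness threshold under variance decay. The counterpart of Theorem 3 for Gaussian suprema is the characterization in Bobkov (2008); see also Vijaykumar (2026, Section 2.6).

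The examples below have one or two common factors, plus independent noise with variance of order $1/\log p$. This scale is familiar from Hüsler and Reiss (1989) and also appears in Vijaykumar's examples. The factors would normally spread out every order statistic. The main step is to cancel their effect, so that the conditional mean number of components above $y$ is essentially constant on an open set of factor values. A polynomial correction does this for Theorem 1(ii), and an exact first-passage identity does it for Theorem 2.

The upper bounds use projection onto a polytope, as did Nazarov (2003). Suppose for now that $X$ is nonsingular. Write $X_j=\langle v_j,\xi\rangle$, where $\xi\sim\mathsf N(0,I_p)$ and $v_1,\dots,v_p$ is a basis. Let
$$B=\{x:\max_j|\langle v_j,x\rangle|\le1\}.$$
For $s>0$, define $F_s(x)$ by requiring $x-F_s(x)$ to be the point of $sB$ nearest to $x$, and put
$$r(s)=\mathrm E\langle\xi,F_s(\xi)\rangle.$$
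Then $F_s$ is a lasso fit and $r(s)$ is its degrees of freedom (Tibshirani and Taylor, 2012).

The optimality conditions give $F_s(x)=\sum_j\lambda_jv_j$, with $\langle v_j,x-F_s(x)\rangle=s\operatorname{sign}\lambda_j$ for $j\in J=\{j:\lambda_j\ne0\}$. Hence
$$F_s(x)=\Pi_Jx-sw,\tag{2}$$
where $\Pi_J$ is the orthogonal projection onto $\operatorname{span}\{v_j:j\in J\}$ and $w$ depends only on the sign pattern of $\lambda$. Each sign pattern occurs on a convex set of pairs $(x,s)$. Thus the continuous map $(x,s)\mapsto F_s(x)$ is piecewise linear, and $\nabla F_s=\Pi_J$ almost everywhere. Gaussian integration by parts gives $r(s)=\mathrm E|J|\in(0,p]$. Since $0\in sB$, also $|F_s(x)|^2\le\langle x,F_s(x)\rangle$.

LEMMA 1. *For every $k$ and $0<s<t$,*
$$\mathrm P(k\text{-max}(X)\in[t,t+\varepsilon])\le\varepsilon\sqrt{r(s)}/(t-s).$$

LEMMA 2. *If all variances are at least one, $\mathrm E\|X\|_\infty\le m$ and $M>m_*$, then $r(M)$ is bounded by a constant depending only on $m$ and $M$.*

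LEMMA 3. *Fix $0<\theta<1$ and let $\ell(s)=\log\dfrac{ep}{r(s)\sqrt{1-\theta}}$. Then $s^{-2/\theta}\ell(s)$ is nonincreasing.*

The lower bounds use one elementary lemma, in which $X$ need not be Gaussian.

LEMMA 4. *Let $X_1,\dots,X_p$ be independent. Let $N$, $M_-$ and $M_+$ count the components in $(y,\infty)$, $(y-\varepsilon,y]$ and $(y,y+\varepsilon]$. If $A,V\ge1$, $\mathrm E(N-k)^2\le V$ and $\mathrm EM_\pm\ge A\sqrt V$, then*
$$\mathrm P(|k\text{-max}(X)-y|>\varepsilon)\le12/A.$$

## Proof of Lemma 1

Let $Y(x)$ be the $k$-th largest of the numbers $\langle v_j,x\rangle$. Almost everywhere, $\nabla Y(x)=v_j$ for an index with $\langle v_j,x\rangle=Y(x)$. Since $x-F_s(x)\in sB$, it follows that $\langle\nabla Y,F_s\rangle\ge Y-s$.

Let $\psi(u)=\min\{(u-t)_+,\varepsilon\}-\varepsilon/2$ and $S=\langle\xi,F_s(\xi)\rangle-\operatorname{div}F_s(\xi)$. Integration by parts gives
$$(t-s)\,\mathrm P(Y(\xi)\in[t,t+\varepsilon])\le\mathrm E\langle\nabla(\psi\circ Y),F_s\rangle=\mathrm E[\psi(Y)S]\le\tfrac\varepsilon2(\mathrm ES^2)^{1/2}.$$
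The second-order Stein identity for Lipschitz vector fields (Bellec and Zhang, 2021) states that $\mathrm ES^2=\mathrm E|F_s|^2+\mathrm E\operatorname{tr}\{(\nabla F_s)^2\}$. Each term is at most $r(s)$. ∎

## Proof of Lemma 2

The argument is a quantitative form of the localization of oscillation in Itô and Nisio (1968). Choose $\eta\in(0,1)$ with $M_0=m_*+4\eta<M$. By Sudakov's inequality, an $\eta$-separated subset of $\{v_j\}$ has at most $n_0=\exp(Cm^2/\eta^2)$ elements. So at most $n_0$ balls of radius $\eta$, centered at points $v_i$, cover $\{v_j\}$.

Fix one ball, with center $v_i$ and index set $I$, and let $Z=X_i/|v_i|$. For $j\in I$, write $X_j=\rho_jZ+R_j$, where the vector $(R_j)$ is independent of $Z$. Since $|v_i|\ge1$ and $\sqrt{2/\pi}\,|v_j|\le m$,
$$1-\eta\le\rho_j\le2m,\qquad\operatorname{var}R_j\le\eta^2.$$
Moreover,
$$\|X\|_\infty\ge(1-\eta)|Z|+\max_{j\in I}\operatorname{sign}(Z)R_j.$$
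Taking expectations gives $\mathrm E\max_{j\in I}R_j\le m_*+\eta$. Gaussian concentration, applied to $(R_j)$ and $(-R_j)$, gives
$$\mathrm P\big(\max_{j\in I}|R_j|>m_*+3\eta\big)\le2e^{-2}<\tfrac12.$$
Therefore $\mathrm P(\max_{j\in I}|X_j|\le M_0)\ge c_1$, where $c_1=\frac12\mathrm P(|Z|\le\eta/(2m))$.

The Gaussian correlation inequality (Royen, 2014) states that the centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Thus $\mathrm P(\xi\in M_0B)\ge c=c_1^{n_0}$. The function $d(x)=\operatorname{dist}(x,M_0B)$ is $1$-Lipschitz, so $c(\mathrm Ed(\xi))^2\le\operatorname{var}d(\xi)\le1$. Hence $\mathrm Ed(\xi)^2\le1+1/c$.

Finally, let $x_0$ be the point of $M_0B$ nearest to $x$, and write $F=F_M(x)$. Since $(M/M_0)x_0\in MB$,
$$(M/M_0)\langle x_0,F\rangle\le\langle x-F,F\rangle\le\langle x,F\rangle.$$
Also $|F|\le d(x)$. It follows that $\langle x,F\rangle\le(M_0/M)\langle x,F\rangle+d(x)^2$, and so $r(M)\le(1+1/c)/(1-M_0/M)$. ∎

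## Proof of Lemma 3

By (2), $r$ is Lipschitz, and for almost every $s$,
$$-sr'(s)=\mathrm E\langle\xi,sw\rangle=\mathrm E|\Pi_J\xi|^2-r(s).$$
This is the zero-mean case of an identity of Mikkelsen and Hansen (2018, Theorem 3.2).

Put $\omega=r(s)\sqrt{1-\theta}/p$. For a fixed index set $I$, the variable $|\Pi_I\xi|^2$ is chi-squared with $|I|$ degrees of freedom. Therefore
$$\mathrm E\big[\omega^{|J|}e^{\theta|\Pi_J\xi|^2/2}\big]\le\sum_I\omega^{|I|}(1-\theta)^{-|I|/2}=(1+r(s)/p)^p\le e^{r(s)}.$$
Jensen's inequality and $\mathrm E|J|=r(s)$ give $\mathrm E|\Pi_J\xi|^2\le(2/\theta)r(s)\ell(s)$. Hence $s\ell'(s)=-sr'(s)/r(s)\le(2/\theta)\ell(s)$ almost everywhere. ∎

## Proof of Lemma 4

Markov's inequality gives $\mathrm P(|N-k|\ge A\sqrt V/2)\le4/A^2$. Since $\operatorname{var}M_\pm\le\mathrm EM_\pm$, Chebyshev's inequality gives $\mathrm P(M_\pm<A\sqrt V/2)\le4/A$. Outside these three events, $N-M_+<k<N+M_-$. This places $k\text{-max}(X)$ in $(y-\varepsilon,y+\varepsilon]$. ∎

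## Proof of Theorem 1

*Upper bounds.* It suffices to treat nonsingular vectors. Indeed, adding independent noise of vanishing variance keeps $\mathrm E\|X\|_\infty$ below any fixed $m'>m$. Bounds on open intervals pass to the limit, and $m'$ can be taken arbitrarily close to $m$.

For (i), choose $s\in(m_*,y)$ and combine Lemmas 1 and 2. For (ii), take $0<s<y<m_*<M$ and $0<\theta<1$. Lemma 2 gives $\ell(M)\ge\log p-O(1)$, so Lemma 3 gives
$$\log r(s)\le\{1-(s/M)^{2/\theta}\}\log p+O(1),$$
uniformly in $X$. Apply Lemma 1 and let $p\to\infty$. Then let $s\uparrow y$, $M\downarrow m_*$ and $\theta\uparrow1$.

*Notation for the lower bounds.* The constructions use a small fixed $\eta>0$. They have $\mathrm E\|X\|_\infty\le m+(3+2y)\eta$ and concentrate on a shrinking interval centered at $y$. To make them admissible for $(m,y)$, run them with $m'<m$, $y'>y$ and $\eta$ small enough. This only enlarges the range of $k$ in (ii), and the exponents are continuous as $(m',y')\to(m,y)$. Implied constants below may depend on $m,y,\eta$.

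Let $Z_1,Z_2,W_1,W_2,\dots$ be independent standard Gaussians, with density $\phi$ and distribution function $\Phi$. Put
$$\delta=\frac{m_*}{\sqrt{2\log(2p)}},\qquad Q(u)=1-\Phi(u/\delta).$$
Then $\mathrm E\max_{j\le p}|\delta W_j|\le m_*$. Uniformly for $u$ in a compact subset of $(0,\infty)$, and for each fixed $l$, the Mills ratio bounds give
$$Q(u)=p^{-u^2/m_*^2+o(1)},\qquad -Q'(u)\asymp Q(u)\log p,\qquad Q^{(l)}(u)=O(Q(u)\log^lp).\tag{3}$$
Consequently, for fixed $c>0$, $0<\varepsilon\le p^{-c}$ and large $p$,
$$Q(u\pm\varepsilon)=(1+o(1))Q(u),\qquad|Q(u\pm\varepsilon)-Q(u)|\ge\varepsilon Q(u).\tag{4}$$

*Lower bound in (ii).* Take $\eta<\min\{y,\,m_*-y,\,1/2\}$. Define
$$h=(h_1,h_2)=(Z_1,\eta Z_2-1),\qquad\mathcal E=\{|h|\le p^{-\eta}\},$$
so that $\mathrm P(\mathcal E)\asymp p^{-2\eta}$. The vector $X$ has three groups of components.

The first group contains $n=\lfloor p/8\rfloor$ variables of each of the two forms
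$$\pm Z_1-\eta^2Z_2+\delta W_j,$$
each with its own $W_j$. Given $h$, the mean number of them above $y$ is
$$G(h)=nQ(y+\eta+\eta h_2-h_1)+nQ(y+\eta+\eta h_2+h_1).$$
Put $K=G(0)=p^{1-(y+\eta)^2/m_*^2+o(1)}$. On $\mathcal E$, (3) and (4) show that $G(h)=(1+o(1))K$ and that the derivatives of $G$ of order $l$ are $O(K\log^lp)$. Also $\nabla G(0)=(0,-K')$ with $K'\asymp K\log p$. Fix an integer $d\ge2/\eta$. Since $K\le p$, the Taylor polynomial of $G$ of degree $d$ at zero has error $o(1)$ on $\mathcal E$.

The second group cancels the nonconstant part of this polynomial. Fix distinct numbers $b_1,\dots,b_{2d}$ with sum zero and $1+\eta\le|b_i|\le1+2\eta$. Let $e_i(h)=b_ih_1+yh_2$, so that $\sum_ie_i(h)=2dyh_2$. For each $l\le d$, the Vandermonde determinant shows that the powers $e_i^l$ span the homogeneous polynomials of degree $l$. Thus, uniformly on $\mathcal E$,
$$G(h)+\sum_{i=1}^{2d}f_i(e_i(h))=K+o(1),\qquad f_i(u)=\frac{K'}{2dy}\,u+\sum_{l=2}^dc_{il}u^l,\tag{5}$$
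for some coefficients $c_{il}=O(K\log^lp)$.

On $\mathcal E$, $|e_i(h)|\le\rho$, where $\rho=(2+y)p^{-\eta}$. For large $p$, each $f_i$ is strictly increasing on $[-\rho,\rho]$ and is $o(K)$ there. For every $i$ and every $u\in[-\rho,\rho]$ with $f_i(u)\in\mathbb Z$, include the component
$$\frac y{y+u}(b_iZ_1+y\eta Z_2)=y\,\frac{y+e_i(h)}{y+u}.$$
There are $o(K)$ such components, and their variances exceed one for large $p$. The displayed component exceeds $y$ exactly when $u<e_i(h)$. For a given $i$, the number that do so on $\mathcal E$ is within one of $f_i(e_i(h))-f_i(-\rho)$.

By (5), the conditional mean number of exceedances in the first two groups is therefore $k_0+O(1)$ on $\mathcal E$. Here $k_0=(1+o(1))K$ is an integer that does not depend on $h$.

For large $p$, $k_0\le p^{1-a^2}\le k$. The third group contains $k-k_0$ copies of $Z_1+2y\eta Z_2$, which exceeds $y$ on $\mathcal E$. At most $3p/4+o(p)$ components have now been used. Fill the remaining places with copies of $Z_1$, which is below $y$ on $\mathcal E$.

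All variances are at least one. For large $p$,
$$\|X\|_\infty\le(1+3\eta)|Z_1|+2y\eta|Z_2|+\delta\max_{j\le p}|W_j|,$$
so $\mathrm E\|X\|_\infty\le m+(3+2y)\eta$.

Apply Lemma 4 conditionally on $h$, with $\varepsilon=100K^{-1/2}$. On $\mathcal E$,
$$\mathrm E[(N-k)^2\mid h]\le G(h)+O(1)\le2K.$$
By (4), the first group alone gives $\mathrm E[M_\pm\mid h]\ge\varepsilon K/2\ge24\sqrt{2K}$. Hence
$$\frac{\mathrm P(|k\text{-max}(X)-y|\le\varepsilon)}{2\varepsilon}\ge\frac{\mathrm P(\mathcal E)}{4\varepsilon}=p^{\{1-(y+\eta)^2/m_*^2\}/2-2\eta+o(1)}.$$
The estimates do not depend on $k$. Letting $\eta\downarrow0$ proves (ii).

*Lower bound in (iii).* When $a<1/2$, the exponent $(1-4a^2)/2$ follows from Theorem 2, proved below, by letting $R\downarrow y$. Otherwise that exponent is nonpositive and is not needed.

For the other exponent, take $n=\lfloor p/8\rfloor$ variables of each form $\pm\sqrt{1-\delta^2}Z_1+\delta W_j$. Their mean exceedance count $G(z)$, given $Z_1=z$, is even in $z$. Put $K=G(0)=p^{1-a^2+o(1)}$ and
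$$\mathcal E=\{|Z_1|\le K^{-1/4}/\log p,\ \eta Z_2\ge2y\}.$$
By (3) and (4), $G''=O(K\log^2p)$ on this range of $z$. Hence $G(Z_1)=K+O(\sqrt K)$ on $\mathcal E$.

Add $k-\lfloor K\rfloor$ copies of $\sqrt{1-\eta^2}Z_1+\eta Z_2$, and fill the remaining places with copies of $Z_1$. All variances equal one, and $\mathrm E\|X\|_\infty\le m+\eta$. Given $(Z_1,Z_2)$, Lemma 4 applies on $\mathcal E$ with $V=O(K)$, $A=24$ and $\varepsilon=CK^{-1/2}$, for a large constant $C$. The resulting lower bound is $\mathrm P(\mathcal E)/(4\varepsilon)\asymp K^{1/4}/\log p$. ∎

## Proof of Theorem 2

Keep $\delta$ and $Q$ as above. Let $\sigma_t=\sqrt{1-e^{-2t}}$, and for large $p$ choose $\tau$ with $\sigma_\tau=\delta$. The Ornstein–Uhlenbeck process has transition density and distribution function
$$\pi_t(z,w)=\frac1{\sigma_t}\phi\Big(\frac{w-e^{-t}z}{\sigma_t}\Big),\qquad\Psi_t(z,w)=\Phi\Big(\frac{w-e^{-t}z}{\sigma_t}\Big)=e^{-t}\int_z^\infty\pi_t(v,w)\,dv.$$
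Let $T$ be its first passage time from $-y$ to $y$. For almost every $v>y$, the strong Markov property gives the classical first-passage decomposition
$$\pi_\tau(-y,v)=\mathrm E[\pi_{\tau-T}(y,v);\,T<\tau].$$
Since $\phi(z)\pi_t(z,w)=\phi(w)\pi_t(w,z)$ and $\phi(-y)=\phi(y)$, the two arguments can be exchanged on both sides. Integrating over $v>z$ then gives
$$\Psi_\tau(z,-y)=\mathrm E[e^{-T}\Psi_{\tau-T}(z,y);\,T<\tau]\qquad\text{for every }z>y.\tag{6}$$

Given $T$, let $S=\tau-T$ with probability $e^{-T}\mathbf 1\{T<\tau\}$, and let $S=0$ otherwise. Write $p=2n+1$ and $k=n+1$. Take independent copies $S_1,\dots,S_n$ of $S$, independent of the independent Gaussians $Z,W_1,\dots,W_{2n}$. Let $X$ consist of $Z$ and the variables
$$X_j^-=-e^{-\tau}Z+\delta W_j,\qquad X_j^+=e^{-S_j}Z+\sigma_{S_j}W_{n+j},\qquad j\le n.$$

Condition only on $Z=z$, so that the components are independent. For $z>y$, (6) says that
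$$\mathrm P(X_j^+\le y\mid Z=z)=\mathrm P(X_j^->y\mid Z=z)=q,\qquad q=Q(y+e^{-\tau}z).$$
Thus $N$ has conditional mean exactly $k$ and conditional variance at most $2nq$.

For $y<z<R$, (3) gives $nq\ge p^{1-(y+R)^2/m_*^2+o(1)}$. By (4), Lemma 4 applies with $\varepsilon=p^{-\beta}$, $V=2nq$ and $A=\varepsilon\sqrt{nq/2}\to\infty$. So the median is within $p^{-\beta}$ of $y$ with conditional probability tending to one. By symmetry, the same holds with $-y$ in place of $y$ when $-R<z<-y$. For fixed $|z|<y$, the conditional mean of $N$ is $o(p)$, so the median is at most $y$ with probability tending to one.

By dominated convergence, the two probabilities in the theorem have sum $o(1)$ when averaged over $S_1,\dots,S_n$. Fix values of these variables for which the sum is at most its average. Then $X$ is Gaussian with unit variances. Since $\sigma_{S_j}\le\delta$, it satisfies $\mathrm E\|X\|_\infty\le\mathrm E|Z|+m_*=m$. ∎

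## Proof of Theorem 3

Multiplying $g$ by a constant slightly below one changes it arbitrarily little on $[-R,R]$. So assume its Lipschitz constant is less than one. Choose an integer $d\ge2$ with $\zeta=R/d<\min\{\eta/3,1/20\}$. For $1\le i\le d+1$ and $0<\kappa<1$, set
$$z_i=i\zeta,\qquad u_i^\pm=z_i\mp g(z_i),\qquad\theta_i=\kappa^i-\kappa^{d+1}.$$
Both sequences $u_i^\pm$ are positive, strictly increasing and at most $2(R+\zeta)$.

Take $\kappa$ so small that, for each sign, the piecewise linear interpolant of the points $((u_i^\pm)^2,\theta_i)$ is convex. This is possible because the ratio of successive slopes is $O(\kappa)$. Writing each interpolant as the maximum of its linear pieces gives functions
$$H^\pm(u)=\max_{i\le d}\Big\{\alpha_i^\pm-\frac{u^2}{2\tau_i^\pm}\Big\},\qquad\alpha_i^\pm,\tau_i^\pm>0.$$
They are strictly decreasing on $[0,\infty)$ and satisfy $H^\pm(u_i^\pm)=\theta_i$. Since $\theta_{d+1}=0$, it follows that $(2\tau_i^\pm\alpha_i^\pm)^{1/2}\le2(R+\zeta)$.

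Let $\Lambda\to\infty$. For each sign, form a group containing, for every $i\le d$, exactly $\lceil e^{\Lambda\alpha_i^\pm}\rceil$ variables
$$\pm\sqrt{1-\tau_i^\pm/\Lambda}\,Z+\sqrt{\tau_i^\pm/\Lambda}\,W_j,$$
all with independent noise. Add copies of $Z$ to the plus group, or of $-Z$ to the minus group, until the plus group has $n+1$ members and the minus group has $n$, for some $n$.

In each of the $2d$ subgroups, the largest absolute noise term has mean at most $2(R+\zeta)+o(1)$ and variance $o(1)$. So, for large $\Lambda$,
$$\mathrm E\|X\|_\infty\le\sqrt{2/\pi}+2(R+\zeta)+o(1)\le2R+1.$$

Condition on $Z=z>0$ and take $|t|<z$. Let $N^+$ count the members of the plus group at or below $t$, and let $N^-$ count the members of the minus group above $t$. Then $\operatorname{med}(X)>t$ exactly when $N^-\ge N^+$. Both counts are sums of independent indicators, and
$$\mathrm E[N^\pm\mid Z=z]=\exp\{\Lambda H^\pm(z\mp t)+o(\Lambda)\}.$$

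Suppose $z\in[z_i,z_{i+1}]$ with $1\le i<d$. The average of the inverses of $H^+$ and $H^-$ takes the values $z_i$ and $z_{i+1}$ at $\theta_i$ and $\theta_{i+1}$. By continuity, there is $t_z\in(-z,z)$ with
$$H^+(z-t_z)=H^-(z+t_z)\in[\theta_{i+1},\theta_i]\subset(0,\infty).$$
Both $z-t_z$ and $z-g(z)$ lie in $[u_i^+,u_{i+1}^+]$, so $|t_z-g(z)|\le2\zeta$.

For fixed $t$ slightly above $t_z$, the mean of $N^+$ tends to infinity and is exponentially larger than that of $N^-$. By the inequalities of Chebyshev and Markov, $N^+>N^-$ with probability tending to one. The roles are reversed for $t$ slightly below $t_z$. Thus $\operatorname{med}(X)\to t_z$ in conditional probability.

If $|z|<\zeta$, the fraction of components outside $[-2\zeta,2\zeta]$ tends to zero in probability, and $|g(z)|\le\zeta$. Symmetry covers $-R\le z\le-\zeta$. Dominated convergence now proves the first assertion. Letting $R\to\infty$ and $\eta\to0$ shows that the law of $g(Z)$ is a weak limit.

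Conversely, a unit variance median is an odd $1$-Lipschitz function of a standard Gaussian vector. By the Gaussian isoperimetric inequality, its distribution function $D$ satisfies $\Phi^{-1}(D(t+u))\ge\Phi^{-1}(D(t))+u$ for $u\ge0$. Hence its quantile map $D^{-1}\circ\Phi$ is $1$-Lipschitz, and it is odd by symmetry. The odd $1$-Lipschitz functions are compact under locally uniform convergence, so every weak limit has the stated form. ∎

## Discussion of consequences for multiple testing problems

Let $X_1,\dots,X_p$ be centered Gaussian test statistics for $p$ true null hypotheses, with variances at least one and $\mathrm E\|X\|_\infty\le m$. Reject hypothesis $j$ when $X_j>\hat c$. The probability of at least $k$ false rejections is
$$k\text{-}\mathsf{FWER}=\mathrm P(k\text{-max}(X)>\hat c).$$
Let $c_\alpha$ be the exact level $\alpha$ critical value. Suppose that $\mathrm P(\hat c<c_\alpha-\gamma)\le\nu$ and $c_\alpha-\gamma\ge y>0$. Then, as in Kozbur (2021),
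$$k\text{-}\mathsf{FWER}\le\alpha+\gamma L_{k,p}(m,y)+\nu.$$
When $y>m_*$, the required accuracy $\gamma$ depends on neither $k$ nor $p$. When $y<m_*$, an accuracy of $p^{-(1-a^2)/2-\eta}$, for any fixed $\eta>0$, makes the middle term vanish at all ranks simultaneously.

Polynomial accuracy can be necessary even with unit variances. In Theorem 2 take $m=10$, $y=1$, $R=3$ and $\beta=2/5$. Since $\mathrm P(1<Z<3)>0.157$ and $\mathrm P(|Z|\ge3)<0.0028$, all large odd $p$ satisfy
$$\mathrm P(\operatorname{med}(X)>1-p^{-2/5})>0.15,\qquad\mathrm P(\operatorname{med}(X)>1+p^{-2/5})<0.003.$$
For $k=(p+1)/2$, the exact $10\%$, $5\%$ and $1\%$ critical values therefore lie within $2p^{-2/5}$ of one another. Lowering the $1\%$ critical value by that amount raises the error rate above $15\%$. This is an asymptotic statement, and no claim is made for moderate $p$.

## Additional remarks

First, the threshold is the same for order statistics of $|X_1|,\dots,|X_p|$. The upper bounds apply to $(X,-X)$. The construction with exponent $(1-a^2)/4$ also works for absolute values, with $G$ doubled.

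Second, Giessing (2023) states a bound of order $\varepsilon/\sqrt{\operatorname{var}(k\text{-max}(X))}$. Vijaykumar (2026) gives counterexamples for maxima with unequal variances. The example above is a counterexample with unit variances, since its median puts asymptotic mass above $0.15$ near each of $\pm1$. An arbitrarily small perturbation removes its repeated components.

Finally, two questions remain open. For variances exactly one and $a<1$, the exponent for the median is only shown to lie between $\max\{(1-a^2)/4,(1-4a^2)/2\}$ and $(1-a^2)/2$. At $a=1$, monotonicity in $y$ gives $L_{k,p}(m,y)\le p^{o(1)}$, but boundedness is not decided.
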